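# Boundary control of the Kawahara equation with an overdetermination condition: which weights can be used?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Kawahara equation on $(0,L)$, starting from rest and driven only by a boundary control $u_{xx}(\cdot,L)\in L^2$. We ask for which weights $\omega$ the integral $\int_0^L u\omega\,dx$ can be prescribed. The known result imposes five boundary conditions on $\omega$. We classify all smooth weights whose 2-jets at the endpoints are not both zero. If an explicit endpoint condition holds, every target in $H^\sigma$ that vanishes for negative times is produced by a unique control, provided the target is small or the time is short. The exponent $\sigma\in[3/5,9/5]$ is explicit and optimal, and equals $7/5$ for the total mass. If the condition fails, a generic smooth target is not produced by any control on any time interval. All these statements concern the nonlinear equation.

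## 1. Introduction

### 1.1. Setting of the problem

The Kawahara equation [7] models long waves for which fifth order dispersion cannot be neglected. In $Q_T=(0,T)\times(0,L)$ we study
$$
\begin{cases}
u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=0,\\
u(t,0)=u(t,L)=u_x(t,0)=u_x(t,L)=0,\quad u_{xx}(t,L)=h(t),\\
u(0,x)=0,
\end{cases}\tag{1.1}
$$
together with the overdetermination condition
$$\int_0^Lu(t,x)\omega(x)\,dx=\varphi(t),\qquad t\in[0,T].\tag{1.2}$$

Capistrano-Filho and de Sousa [4] found a control $h\in L^2$ for targets $\varphi\in H^1$, when the data or the time are small. They assume
$$\omega(0)=\omega'(0)=\omega''(0)=\omega(L)=\omega'(L)=0,\qquad \omega''(L)\ne0.\tag{1.3}$$
These conditions remove every unknown trace from the time derivative of (1.2). They also exclude the mass, the first moment, and every weight symmetric about $L/2$. This suggests two questions.

**Problem $\mathcal A$.** For which weights can (1.2) be enforced? In particular, can the mass be prescribed?

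**Problem $\mathcal B$.** For such a weight, how regular must the target be?

### 1.2. Bibliographical comments

#### 1.2.1. Well-posedness results

We use the theory of Zhao and Zhang [15] for the direct problem. Integral conditions in place of boundary conditions go back to Cannon [3] for the heat equation. For linear equations, Pelloni and Smith [12] reduce moment conditions to multipoint conditions. Normatov and Smith [11] represent solutions of the linear Airy equation under a weighted integral condition, and leave open how well-posedness depends on the choice of conditions.

#### 1.2.2. Controllability results

Control under (1.2) was studied by Faminskii [6] for the KdV equation, and then in [4]. Later work covers unbounded domains [5], more general nonlinearities [10], odd order systems [1] and regular solutions [2]. To our knowledge, these papers all impose adjoint boundary conditions on the weight, as in (1.3).

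### 1.3. Notations and main results

i. Put $P=\partial_x+\partial_x^3-\partial_x^5$, $\mathcal D=H^5(0,L)\cap H^2_0(0,L)$ and $\langle f,g\rangle=\int_0^Lfg\,dx$. The norm of $L^2(0,L)$ is $\|\cdot\|$. Solutions are real and belong to
$$X(Q_T)=C([0,T];L^2)\cap L^2(0,T;H_0^2).$$

ii. The spaces $H^r_+$ and $C^\infty_+$ consist of the functions in $H^r(\mathbb R)$ and $C^\infty(\mathbb R)$ that vanish for $t<0$. A target is *trackable* if (1.2) holds for some $T>0$ and some $h\in L^2(0,T)$.

iii. For $\rho\in C^\infty[0,L]$ set
$$c_0(\rho)=\rho(0),\quad c_1(\rho)=\rho'(0),\quad c_2(\rho)=\rho''(0),\quad c_5(\rho)=\rho^{(5)}(0)-\rho'''(0).$$
The *order* of $\rho$ is the least $j\in\{0,1,2,5\}$ with $c_j(\rho)\neq0$. It is $6$ if there is no such $j$.

iv. Let $\check\omega(x)=\omega(L-x)$, and let $m_\pm$ be the order of $\omega_\pm=\check\omega\pm\omega$. Define
$$m=\min(m_+,m_-),\qquad d=\min(|m_+-m_-|,4),\qquad \sigma=\frac{3+m+d}{5}.$$

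v. A real weight $\omega\in C^\infty[0,L]$ is *nondegenerate* if $m\le2$. This means that $\omega,\omega',\omega''$ do not all vanish at both endpoints. A nondegenerate weight is *favourable* if
$$d=4,\qquad\text{or}\qquad d\le3\ \text{ and }\ c_{m_+}(\omega_+)\,c_{m_-}(\omega_-)>0.$$
Otherwise it is *unfavourable*.

**Theorem 1.1.** *Let $\omega$ be nondegenerate and favourable.*

1. *For every $T>0$ and every target, at most one $h\in L^2(0,T)$ gives (1.2).*
2. *For every $T>0$ there are $c,C>0$ such that each $\varphi\in H^\sigma_+$ with $\|\varphi\|_{H^\sigma}\le c$ is produced on $[0,T]$ by a control with $\|h\|_{L^2(0,T)}\le C\|\varphi\|_{H^\sigma}$. Moreover, every $\varphi\in H^\sigma_+$ is trackable.*
3. *If $0\le r<\sigma$, the trackable targets form a meagre subset of $H^r_+$.*

**Theorem 1.2.** *Let $\omega$ be nondegenerate and unfavourable. Then $ct_+^N$ is not trackable for any $c\neq0$ and any integer $N\ge50$. The trackable targets form a meagre subset of $C^\infty_+$.*

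Here are some examples.

| Smooth weight | Conclusion |
|---|---|
| $x$ | favourable, $\sigma=3/5$ |
| $\omega\in H_0^2$, $\lvert\omega''(0)\rvert<\lvert\omega''(L)\rvert$ | favourable, $\sigma=1$ |
| $1$ | favourable, $\sigma=7/5$ |
| $\sin(\pi x/L)$ | favourable, $\sigma=8/5$ |
| $x^2(L-x)^2$ | favourable, $\sigma=9/5$ |
| $\omega\in H_0^2$, $\lvert\omega''(0)\rvert>\lvert\omega''(L)\rvert$ | unfavourable |
| $1-\varepsilon x$, $0<\varepsilon<2/L$ | unfavourable |

Thus the mass can be prescribed, but an arbitrarily small tilt of the weight destroys this property.

### 1.4. Heuristic of the article and further comments

#### 1.4.1. Heuristic of the article

A wave of large wave number $k$ travels from $L$ to $0$ in time about $L/(5k^4)$. The integral (1.2) detects it only while it enters or leaves. To keep (1.2), the control must therefore replace each outgoing wave by a new one. The ratio of their energies is about $1-\varkappa k^{-d}$, and there are about $k^4$ crossings per unit time. For $d\le3$, the sign of $\varkappa$ decides between smoothing and unbounded amplification. For $d=4$ neither occurs.

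In the last case we have no smoothing with which to recover the derivative in $uu_x$. We therefore replace the contraction argument of [4] by an energy estimate that includes the transport term, followed by a degree argument.

#### 1.4.2. Further comments

- The use of boundary symbols after a Laplace transform follows Kreiss [8]. Passing from such estimates to bounds at a fixed time is the problem treated by Rauch [13] for hyperbolic systems.
- Smoothing caused by a boundary coupling of gain less than one was found for KdV by Russell and Zhang [14].
- We do not treat degenerate weights. Unlike [4], we also restrict ourselves to $L^2$ controls, with all other data equal to zero.

### 1.5. Outline of the work

Section 2 concerns the direct problem, and Section 3 computes the boundary symbols. Theorems 1.1 and 1.2 are proved in Sections 4 and 5.

## 2. The direct problem: a review of well-posedness results

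Consider
$$w_t+Pw=F,\qquad w=w_x=0\text{ at }x=0,L,\qquad w_{xx}(t,L)=h.\tag{2.1}$$

**Lemma 2.1** ([15, Lemmas 3.1 and 3.2], recalled in [4, Section 2]). *For $w(0)\in L^2$, $h\in L^2(0,T)$ and $F\in L^1(0,T;L^2)$, problem (2.1) has a unique mild solution in $X(Q_T)$, which depends boundedly on these data. Moreover,*
$$\|uv_x\|_{L^1(0,T;L^2)}\le C(T^{1/2}+T^{1/4})\|u\|_{X(Q_T)}\|v\|_{X(Q_T)}.$$

Integration by parts and density show that $z=w_{xx}(\cdot,0)\in L^2(0,T)$ and that
$$\tfrac{d}{dt}\|w\|^2=|h|^2-|z|^2+2\operatorname{Re}\langle F,\bar w\rangle,\tag{2.2}$$
$$\tfrac{d}{dt}\langle w,\psi\rangle=\langle w,P\psi\rangle+\psi''(L)h-\psi''(0)z+\langle F,\psi\rangle\qquad(\psi\in\mathcal D).\tag{2.3}$$

In mixed norms, time comes first and ranges over $\mathbb R$. We use
$$\|a\|_Y=\|a\|_{L^2H_0^2}+\|a\|_{H^{2/5}L^2},\qquad \|a\|_W=\|a\|_{L^\infty L^2}+\|a_t\|_{L^\infty H^{-5}},$$
$$\|F\|_{Z(\omega)}=\|F\|_{L^2L^2}+\|F\|_{L^\infty H^{-5}}+\|\langle F,\omega\rangle\|_{H^{2/5}},$$
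and the spatial norm
$$\|F\|_*=\sup\{|\langle F,\psi\rangle|:\ \psi\in C^\infty[0,L],\ \|\psi\|+\|x(L-x)\psi'\|\le1\}.$$
Thus $\|F\|_{H^{-1}}\lesssim\|F\|_*\le\|F\|$. We write $L^p_*$ for the corresponding mixed norm.

Lemma 2.1 gives a unique local solution of (1.1), and (2.2) makes it global. For $\|h\|_{L^2}\le R$ we get $\|u\|_{X(Q_T)}\le C(T,R)\|h\|_{L^2}$. We extend $u$ by zero for $t<0$ and continue it past $T$ with zero control. Since $u_t\in L^2_{\rm loc}H^{-3}$, two facts follow.

**(a)** Locally in time, $u\in Y\cap W$ with norm $O(\|h\|_{L^2})$. Here one uses
$$\|V\|\lesssim\|V\|_{H^{-3}}^{2/5}\|V\|_{H^2}^{3/5}.\tag{2.4}$$

**(b)** If $h_n\rightharpoonup h$ in $L^2(0,T)$, then $u_n\to u$ in $L^2(0,T;H^1)\cap L^8(0,T;L^2)$. Indeed, the Aubin–Lions lemma gives convergent subsequences. Their nonlinear terms converge in $L^1(0,T;L^2)$, so uniqueness identifies the limit.

All of this remains true when $uu_x$ is multiplied by a function of $t$ bounded by $1$.

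**Lemma 2.2.** *For a smooth weight $\omega$, and for $a\in Y$ and $w\in W\cap L^2_{\rm loc}H^2_0$,*
$$\|(aw)_x\|_{L^2_*}+\|\langle(aw)_x,\omega\rangle\|_{H^{2/5}}\lesssim\|a\|_Y\|w\|_W,\tag{2.5}$$
$$\|(aw)_x\|_{Z(\omega)}\lesssim\|a\|_{Y\cap W}\|w\|_W+\|a\|_W\|w\|_Y.\tag{2.6}$$
*Also, $\|1_Ia\|_Y\lesssim\|a\|_Y$ uniformly over intervals $I$, and $\|1_Ia\|_Y\to0$ as $|I|\to0$.*

*Proof.* Integration by parts gives
$$\|(aw)_x\|_*\le\Big\|\frac{aw}{x(L-x)}\Big\|\lesssim\|a_x\|_{L^\infty}\|w\|.\tag{2.7}$$
The map $g\mapsto\langle w,g\rangle$ is bounded from $L^2L^2$ to $L^2$, and from $L^2H_0^5\cap H^1L^2$ to $H^1$. Both norms are $O(\|w\|_W)$. By interpolation [9], it maps $Y$ to $H^{2/5}$. Taking $g=a\omega'$ completes (2.5).

For (2.6), add the inequalities
$$\|(aw)_x\|\lesssim\|a\|_{H^2}\|w\|+\|a\|\|w\|_{H^2},\qquad\|(aw)_x\|_{H^{-5}}\lesssim\|a\|\|w\|.$$
Indicators of intervals are uniformly bounded multipliers on $H^{2/5}$, since $2/5<1/2$. The last assertion holds for smooth $a$ by scaling, and in general by density. ∎

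Let $\mathcal T(T,\delta)$ be the set of targets produced on $[0,T]$ by a control of norm at most $\delta$. By (b), it is closed under convergence in $L^2(0,T)$.

**Lemma 2.3.** *Let $\mathcal E$ be $C_+^\infty$, or $H^r_+$ with $r\geq 0$. Suppose that the trackable targets are not meagre in $\mathcal E$. Then for every $\delta>0$ there is $T\in(0,1]$ such that $\mathcal T(T,\delta)$ contains a neighbourhood of $0$ in $\mathcal E$.*

*Proof.* Every trackable target belongs to some $\mathcal T(1/n,\delta)$. One of these closed sets therefore has an interior point $\varphi_0$. By density we may assume that $\varphi_0=0$ on some $[0,T]$ with $T\le1/n$. On this interval $\varphi_0+\varphi=\varphi$. ∎

## 3. Auxiliary results

From now on $\omega$ is nondegenerate. Let $|s|$ be large, with $0\le\arg s\le3\pi/4$. Put $\lambda=s^{1/5}$, $k=|s|^{1/5}$ and $\xi=\operatorname{Re}s$. Estimates in the lower half-plane follow by conjugation.

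The roots of $\nu^5-\nu^3-\nu=s$ are $\nu_j=\nu(e^{2\pi ij/5}\lambda)$ for $|j|\le2$, where $\nu(\lambda)=\lambda+O(1/\lambda)$ is an odd convergent Laurent series with real coefficients. They satisfy
$$(s\pm P)e^{\pm\nu_jx}=0,\qquad \operatorname{Re}\nu_0,\ \operatorname{Re}\nu_{-1}\ge ck,\qquad\operatorname{Re}\nu_{\pm2}\le-ck.$$
The root $\nu_1$ is imaginary exactly when $s$ is, and $\operatorname{Re}\nu_1>0$ when $\xi>0$.

With $\Omega=\omega+s^{-1}P\omega$, define
$$A=(\partial_x+\nu_2)(\partial_x+\nu_{-2})\Omega\,(L),\qquad B=(\partial_x+\nu_0)(\partial_x+\nu_{-1})\Omega\,(0).$$

**Lemma 3.1.** *We have $A,B=O(k^{2-m})$. For $s=ik^5$,*
$$|A|^2-|B|^2=k^{4-2m-d}\big(\varkappa+O(1/k)\big).\tag{3.1}$$
*If $d\le3$, then $\varkappa>0$ for favourable weights and $\varkappa<0$ for unfavourable ones.*

*In the favourable case $|A|\asymp k^{2-m}$, and $b=B/A$ satisfies*
$$\partial_s^nb=O(k^{-1-5n})\qquad(n\ge1).\tag{3.2}$$
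*In the unfavourable case the same holds with $A$ and $B$ exchanged.*

*Proof.* Write $B[\rho]$ for the symbol $B$ of a weight $\rho$. For $s=ik^5$ we have $-\nu_2=\bar\nu_0$ and $-\nu_{-2}=\bar\nu_{-1}$. Reflection changes the sign of $P$, so $A=\overline{B[\check\omega]}$. Hence
$$|A|^2-|B|^2=\operatorname{Re}\big(B[\omega_+]\overline{B[\omega_-]}\big).$$

Put $\kappa=ke^{-i\pi/10}$. Then $\nu_0\nu_{-1}\sim\kappa^2$, $\nu_0+\nu_{-1}\sim2\cos(\pi/5)\kappa$ and $s=-\kappa^5$. So if $\rho$ has order $j\le5$, then $B[\rho]$ is a positive constant times $c_j(\rho)\kappa^{2-j}(1+O(1/k))$. If $\rho$ has order $6$, then $B[\rho]=O(k^{-4})$.

This proves (3.1). For $d\le3$, the number $\varkappa$ is a positive multiple of
$$c_{m_+}(\omega_+)\,c_{m_-}(\omega_-)\cos(d\pi/10).$$

Both $A$ and $B$ are Laurent series in $\lambda$ of degree at most $2-m$, and at least one has exactly this degree. By (3.1), $A$ does in the favourable case and $B$ does in the other. The corresponding quotient is holomorphic in $1/\lambda$ at $0$, which gives (3.2). ∎

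Fix a real $\chi\in C^\infty[0,L]$ equal to $1$ near $0$ and to $0$ near $L$, and extend it by zero for $x>L$. For $0\le\epsilon\le1$ set
$$\omega_\epsilon=(1-\epsilon\chi)\omega.$$
This weight has symbols $A$ and $(1-\epsilon)B$. Constants below do not depend on $\epsilon$.

For $V\in\mathcal D$ write
$$F=(s+P)V,\quad h=V''(L),\quad z=V''(0),\quad q=\langle V,\omega_\epsilon\rangle.$$
The stationary form of (2.2) is
$$2\xi\|V\|^2=|h|^2-|z|^2+2\operatorname{Re}\langle F,\bar V\rangle.\tag{3.3}$$

**Lemma 3.2.** *We have*
$$|sq-\langle F,\omega_\epsilon\rangle-Ah+(1-\epsilon)Bz|\lesssim k^{-m}\|F\|_*+k^{-5}\|V\|.\tag{3.4}$$
*If $\xi\ge0$, then also*
$$|z|\lesssim k^2\|V\|+k^{-1}\|F\|_*,\tag{3.5}$$
$$|z|+k^2\|V\|+\|V\|_{H^2}+k^{m+3}|q|\lesssim|h|+\|F\|_*.\tag{3.6}$$

*Proof.* For $\psi\in\mathcal D$, Green's formula reads
$$\langle F,\psi\rangle=\langle V,(s-P)\psi\rangle-h\psi''(L)+z\psi''(0).$$
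Put $\Omega_\epsilon=\omega_\epsilon+s^{-1}P\omega_\epsilon$. Let $p_0$ be the combination of $e^{-\nu_0x}$ and $e^{-\nu_{-1}x}$ with the same value and slope as $\Omega_\epsilon$ at $0$. Define $p_L$ in the same way at $L$, using $e^{-\nu_{\pm2}(x-L)}$. All four coefficients are $O(k^{-m})$.

The function $\psi=\Omega_\epsilon-\chi p_0-(1-\chi)p_L$ belongs to $\mathcal D$ and satisfies
$$\psi''(L)=A,\qquad\psi''(0)=(1-\epsilon)B,\qquad\|(s-P)\psi-s\omega_\epsilon\|\lesssim k^{-5}.$$
Also $|\langle F,\psi-\omega_\epsilon\rangle|\lesssim k^{-m}\|F\|_*$. This proves (3.4).

For (3.5), take $\psi=\chi(e^{-\nu_1x}-p)$, where $p$ is the combination of $e^{-\nu_0x}$ and $e^{-\nu_{-1}x}$ for which $\psi\in\mathcal D$. Then $\psi^{(n)}=O(k^n)$, $\|(s-P)\psi\|\lesssim k^4$, and
$$|\psi''(0)|=|\nu_0-\nu_1||\nu_{-1}-\nu_1|\asymp k^2.$$
Green's formula gives (3.5).

Finally, Kato's multiplier $(1+x)\bar V$ gives
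$$|z|^2+5\|V''\|^2\le(1+L)|h|^2+\|V\|^2+C\|F\|_*\|V\|_{H^1}.$$
The equation and (2.4) give $k^2\|V\|\lesssim\|V\|_{H^2}+\|F\|_*$. For large $k$, these two inequalities bound the first three terms of (3.6). The last term is then bounded by (3.4). ∎

**Lemma 3.3.** *For $\operatorname{Im}s$ large and $|\xi|\le k^4$, there is a holomorphic family $E(s)\in\mathcal D$ with $(s+P)E=0$ and*
$$\|E\|\asymp1,\quad\|E\|_{H^2}\lesssim k^2,\quad E''(0)\sim C_0k^2,\quad E''(L)\sim C_Lk^2e^{\nu_1L}.$$
*Here $C_0C_L\ne0$ and $\nu_1=ik+O(1)$. Moreover,*
$$s\langle E,\omega\rangle=AE''(L)-BE''(0)+O(k^{-5}).\tag{3.7}$$

*Proof.* The estimate for $\nu_1$ follows from $\partial_s\nu_1=O(k^{-4})$. Add to $e^{\nu_1x}$ the combination of $e^{\nu_{\pm2}x}$, $e^{\nu_0(x-L)}$ and $e^{\nu_{-1}(x-L)}$ that places the sum in $\mathcal D$. Up to exponentially small terms, the linear system for the coefficients consists of two invertible Vandermonde blocks. The coefficients are therefore holomorphic and bounded, and the added terms have $L^2$ norm $O(k^{-1/2})$.

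Again up to exponentially small terms,
$$E''(0)=(\nu_1-\nu_2)(\nu_1-\nu_{-2}),\qquad E''(L)=(\nu_1-\nu_0)(\nu_1-\nu_{-1})e^{\nu_1L}.$$
Identity (3.7) is (3.4) with $F=0$. ∎

By (3.3), for each $s$ with $\xi>0$ there is a unique $U(s)\in\mathcal D$ with $(s+P)U=0$ and $U''(L)=1$. It is holomorphic in $s$, and $2\xi\|U\|^2\le1$. Put
$$G_\epsilon(s)=\langle U(s),\omega_\epsilon\rangle,\qquad G=G_0.$$
For (2.1) from rest with $F=0$, the map $\Lambda_\epsilon:h\mapsto\langle w,\omega_\epsilon\rangle$ multiplies Laplace transforms by $G_\epsilon$.

## 4. Boundary control with favourable weights

In this section $\omega$ is favourable. Set $\mu=\epsilon+k^{-d}$ and $\sigma_0=(m+3)/5$.

### 4.1. Linear result

In the notation of Lemma 3.2, let
$$\Xi=\mu^{-1/2}k^{m+3}|q|+k^2|\langle F,\omega_\epsilon\rangle|+\|F\|_*.$$
Since $\mu^{-1/2}\le k^2$, dividing (3.4) by $A$ gives
$$h=(1-\epsilon)bz+R,\qquad\mu^{-1/2}|R|\lesssim\Xi+\|V\|.\tag{4.1}$$

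**Lemma 4.1.** *There are $\gamma\ge1$ and $\alpha>0$ such that, for $\xi\ge\gamma$,*
$$|h|^2-|z|^2+\alpha\mu(|h|^2+|z|^2)\le\xi\|V\|^2+C\Xi^2,\tag{4.2}$$
$$\mu k^{-m-3}\lesssim|G_\epsilon(s)|\lesssim k^{-m-3}.\tag{4.3}$$

*Proof.* By (3.2), $|b(s)-b(i|s|)|\lesssim\xi k^{-6}\le\xi^{3/5}k^{-4}$. Together with (3.1), this gives
$$(1-\epsilon)^2|b|^2\le1-c\mu+C\xi^{3/5}k^{-4}\qquad(\xi\ge1).$$
For $d=4$, the last term covers either sign of $\varkappa$.

For small $\alpha$, Young's inequality in (4.1) now yields
$$(1+\alpha\mu)|h|^2\le(1-\alpha\mu)|z|^2+C\xi^{3/5}k^{-4}|z|^2+C\mu^{-1}|R|^2.$$
By (3.5) and (4.1), the last two terms are at most $C\xi^{3/5}\|V\|^2+C\Xi^2$. Taking $\gamma$ large proves (4.2).

For $V=U$, relations (4.2) and (3.3) give the lower bound in (4.3). The upper bound follows from (3.6). ∎

We fix this $\gamma$ and write $|f|_r=\|e^{-\gamma t}f\|_{H^r(\mathbb R)}$ and $H^r_\gamma=e^{\gamma t}H^r_+$. By (4.3) and the Paley–Wiener theorem, $\Lambda_\epsilon:H^0_\gamma\to H_\gamma^{\sigma_0}$ is an isomorphism for $\epsilon>0$. Its inverse is causal, and $|\Lambda_\epsilon^{-1}\varphi|_0\lesssim|\varphi|_\sigma$ uniformly in $\epsilon$.

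A *trajectory with source $F$* is a real $w\in L^2_{\rm loc}H^2_0$ that satisfies (2.3) on $\mathbb R$, with
$$e^{-\gamma t}w\in L^2L^2\cap L^\infty L^2,\qquad e^{-\gamma t}F\in L^2L^2,\qquad e^{-\gamma t}h,\ e^{-\gamma t}z\in L^2.$$
By (2.2), a solution from rest is a trajectory if its control is in $H_\gamma^0$ and its source is in $L^2L^2$ with compact support.

In (2.3), the values of $\psi'',\psi''',\psi''''$ at the endpoints are arbitrary. Hence, for almost every $s=\gamma+i\tau$, the Laplace transform $V=\hat w(s)$ of a trajectory belongs to $\mathcal D$ and has data $\hat F,\hat h,\hat z$.

**Proposition 4.2.** *There is $\delta_0>0$ with the following property. Let $a$ be real, with*
$$\|a\|_Y(1+\|a\|_{L^\infty L^2})\le\delta_0.\tag{4.4}$$
*Let $w$ be a trajectory with source $f-(aw)_x$. Put $q=\langle w,\omega_\epsilon\rangle$ and*
$$M=\min\big(|q|_{\sigma-d/10},\ \epsilon^{-1/2}|q|_{\sigma_0}\big)+\|e^{-\gamma t}f\|_{Z(\omega_\epsilon)},$$
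*where the second entry of the minimum is omitted if $\epsilon=0$. Then*
$$\|e^{-\gamma t}w\|_{L^\infty L^2\,\cap\,H^{(4-d)/10}L^2\,\cap\,H^{-d/10}H^2}+|h|_{-d/10}\lesssim M.$$

*Proof.* Absorb $e^{-\gamma t}$ into $w,h,z,f$, so that
$$w_t+\gamma w+Pw=F=f-(aw)_x.$$
Let $S=\|w\|_{L^\infty L^2}+\|w\|_{L^2L^2}$, which is finite. The equation gives $\|w\|_W\lesssim(1+\|a\|_{L^\infty L^2})S+M$. So by (2.5),
$$\|\Xi\|_{L^2(d\tau)}\lesssim M+\delta_0S.\tag{4.5}$$

Take a smooth dyadic decomposition in time. The symbol of $\Delta_0$ is supported in $|\tau|\le2$. For $j\ge1$, the symbol of $\Delta_j$ is supported in the *positive* interval $[2^{j-1},2^{j+1}]$. Writing $w_j=\Delta_jw$, and likewise for other functions, we have $w=w_0+2\operatorname{Re}\sum_{j\ge1}w_j$. Each $w_j$ is a smooth $\mathcal D$-valued solution. Set
$$k_j=2^{j/5},\qquad\mu_j=\epsilon+k_j^{-d},\qquad\Xi_j=\|\Delta_j(\tau)\Xi\|_{L^2},$$
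$$I_j=\int|\operatorname{Re}\langle F_j,\bar w_j\rangle|\,dt,\qquad e_j^2=\Xi_j^2+I_j.$$
Bernstein's inequality gives $\|F_j\|_{L^\infty_*}\lesssim k_j^{5/2}\Xi_j$. By (4.2), (3.3) and Plancherel's theorem,
$$\|w_j\|_{L^2L^2}^2+\mu_j\big(\|h_j\|_{L^2}^2+\|z_j\|_{L^2}^2\big)\lesssim e_j^2.\tag{4.6}$$

**Claim 1.** $\|w_j\|_{L^\infty L^2}\lesssim e_j$.

For bounded $j$ this follows from (4.6) and Bernstein's inequality. For large $j$, put $y=b(D_t)z_j$, where $b(\tau)$ stands for $b(\gamma+i\tau)$. By (4.1), $h_j=(1-\epsilon)y+R_j$ with $\|R_j\|_{L^2}\lesssim\mu_j^{1/2}e_j$. The energy identity and (4.6) then give
$$\|w_j(t)\|^2\le\int_{-\infty}^t\big(|y|^2-|z_j|^2\big)+Ce_j^2.$$
We split the integrand as
$$|y|^2-|z_j|^2=\bar z_j\,(|b|^2-1)(D_t)z_j+Q',$$
where
$$Q(t)=\frac1{4\pi^2}\iint e^{i(\tau-\tau')t}\,b(\tau)\frac{\overline{b(\tau')}-\overline{b(\tau)}}{i(\tau-\tau')}\,\hat z_j(\tau)\overline{\hat z_j(\tau')}\,d\tau\,d\tau'.$$
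Since $|b|^2-1=O(k^{-d})$, the first term has $L^1$ norm $O(e_j^2)$. Also $Q(-\infty)=0$.

By (3.2), the derivatives of order $n\geq 0$ of the symbol of $Q$ are $O(k_j^{-6}2^{-jn})$ on $[2^{j-2},2^{j+2}]^2$. After a smooth cutoff to this square, the symbol is the Fourier transform of a kernel with $L^1(\mathbb R^2)$ norm $O(k_j^{-6})$. Hence $|Q|\lesssim k_j^{-6}\|z_j\|_{L^\infty}^2$.

Now test the equation for $w_j$ with $\psi=\frac12x^2\chi(k_jx)$. We have $\psi''(0)=1$, $\|\psi\|+\|x\psi'\|\lesssim k_j^{-5/2}$ and $\|P\psi\|\lesssim k_j^{5/2}$. Therefore
$$\|z_j\|_{L^\infty}\lesssim k_j^{5/2}\|w_j\|_{L^\infty L^2}+\Xi_j.$$
Altogether, $\|w_j\|^2_{L^\infty L^2}\lesssim e_j^2+k_j^{-1}\|w_j\|^2_{L^\infty L^2}$. This proves the claim.

**Claim 2.** For $p=2$ and $p=\infty$,
$$k_j\|w_j\|_{L^pH^{-1}}+k_j^{-1}\|w_j\|_{L^pH^1}\lesssim e_j.$$

Let $\phi$ be in the unit ball of $H_0^1$. Cutting off near the endpoints and mollifying at scale $1/k_j$ gives $\phi_j\in H_0^5$ with
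$$\|\phi-\phi_j\|\lesssim k_j^{-1},\qquad\|\phi_j\|_{H^1}\lesssim1,\qquad\|\phi_j\|_{H^5}\lesssim k_j^4.$$
Pair $\phi_j$ with $w_j=(\partial_t+\gamma)^{-1}(F_j-Pw_j)$. On these frequencies $(\partial_t+\gamma)^{-1}$ has norm $O(k_j^{-5})$ in $L^p$. Thus
$$\|w_j\|_{L^pH^{-1}}\lesssim k_j^{-1}\|w_j\|_{L^pL^2}+k_j^{-5}\|F_j\|_{L^p_*}\lesssim k_j^{-1}e_j.$$
The $H^1$ bound follows from this, the equation, and
$$\|V\|_{H^1}\lesssim k_j\|V\|+k_j^{-3}\|V\|_{H^4}\lesssim k_j\|V\|+k_j^{-3}\|PV\|_{H^{-1}}.$$
Claim 2 is proved.

By Claim 2, at every time,
$$|\langle w_j,w_l\rangle|+|\langle w_j,\bar w_l\rangle|\lesssim2^{-|j-l|/5}e_je_l.$$
With (4.6), this gives
$$S^2+\|h\|^2_{H^{-d/10}}\lesssim\sum_je_j^2.\tag{4.7}$$

It remains to estimate $I_j$. Write $F_j=f_j-(aw_j)_x-\partial_x[\Delta_j,a]w$. For the middle term,
$$\operatorname{Re}\langle(aw_j)_x,\bar w_j\rangle=\tfrac12\langle a_x,|w_j|^2\rangle.$$
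For the commutator, the inequality $\|g\|_{L^\infty}\lesssim\|g\|^{3/4}\|g\|_{H^2}^{1/4}$ gives
$$\|a-a(\cdot-\eta)\|_{L^2L^\infty}\lesssim|\eta|^{3/10}\|a\|_Y.$$
Integrating against the kernel of $\Delta_j$, we get $\|[\Delta_j,a]w\|_{L^2L^2}\lesssim\delta_0k_j^{-3/2}S$. Move $\partial_x$ onto $w_j$ and use both claims:
$$I_j\lesssim\|f_j\|_{L^2L^2}\,e_j+\delta_0e_j^2+\delta_0k_j^{-1/2}S\,e_j.$$
For small $\delta_0$, it follows that
$$e_j\lesssim\Xi_j+\|f_j\|_{L^2L^2}+\delta_0k_j^{-1/2}S.$$
By (4.5) and (4.7), $S+\|h\|_{H^{-d/10}}\lesssim M+\delta_0S$, and the last term can be absorbed. The two remaining norms are bounded by (3.6) and (4.5). ∎

**Corollary 4.3.** *Let $a$ satisfy (4.4), let $f\in Z(\omega)\cap Z(\chi\omega)$, and suppose that both vanish outside $[0,T]$. Let $w\in X(Q_T)$ solve (2.1) from rest, with an $L^2$ control and source $f-(aw)_x$. If $\langle w,\omega\rangle=0$ on $[0,T]$, then*
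$$\sup_{[0,T]}\|w\|\lesssim e^{\gamma T}\|f\|_{Z(\omega)}.$$

*Proof.* Continue $w$ with zero control and zero source. By (3.6), both $q=\langle w,\omega\rangle$ and $\langle w,\chi\omega\rangle$ belong to $H_\gamma^{\sigma_0}$. Subtract from $w$ the solution with no source and control $\Lambda_\epsilon^{-1}q$, and call the result $w_\epsilon$.

By causality, $w_\epsilon=w$ on $[0,T]$. So $w_\epsilon$ is a trajectory with source $f-(aw_\epsilon)_x$, and
$$\langle w_\epsilon,\omega_\epsilon\rangle=-\epsilon\langle w,\chi\omega\rangle.$$
The minimum in Proposition 4.2 is then $O(\epsilon^{1/2})$. Let $\epsilon\to0$. ∎

### 4.2. Nonlinear result

*Proof of Theorem 1.1(1).* Let $u_1,u_2$ have the same output, and let $[0,t_*]$ be the largest initial interval on which they agree. Suppose $t_*<T$. On $[0,t_*+\eta]$, their difference $w$ has source $-(aw)_x$, where
$$a=\tfrac12\,1_{[t_*,t_*+\eta]}(u_1+u_2).$$
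By Lemma 2.2, (4.4) holds for small $\eta$. Corollary 4.3 then gives $w=0$ on $[0,t_*+\eta]$, a contradiction. So $u_1=u_2$, and the controls agree by (2.3). ∎

*Proof of Theorem 1.1(2).* Fix $\theta\in C_c^\infty(\mathbb R;[0,1])$ equal to $1$ on $[0,T]$. For $h\in H_\gamma^0$ and $\beta\in[0,1]$, let $u$ solve (1.1) with nonlinearity $\beta\theta uu_x$. For $\epsilon>0$ write
$$\langle u,\omega_\epsilon\rangle=\Lambda_\epsilon h+\mathcal N_\epsilon(\beta,h).$$

The map $\mathcal N_\epsilon$ is continuous and compact into $H_\gamma^{\sigma_0}$. Indeed, let $\beta_n\to\beta$ and $h_n\rightharpoonup h$. Locally in time, $u_n\to u$ in $L^8L^2$ as in (b). Also $\partial_xu_n$ is locally bounded in $L^{8/3}L^\infty$, because $\|g_x\|_{L^\infty}\lesssim\|g\|^{1/4}\|g\|_{H^2}^{3/4}$. By (2.7), the sources converge in $L^2_*$. Then (3.6) gives strong convergence of $\mathcal N_\epsilon(\beta_n,h_n)$.

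**Claim 3.** There are $\delta,C_1>0$, independent of $\epsilon$ and $\beta$, such that $|h|_0\le\delta$ and $\langle u,\omega_\epsilon\rangle=\varphi$ imply $|h|_0\le C_1|\varphi|_\sigma$.

For small $\delta$, Proposition 4.2 with $a=\beta\theta u/2$ gives
$$|h|_{-d/10}\lesssim|\varphi|_{\sigma-d/10}.$$
This settles the case $d=0$.

For $d\ge1$, write $g^\eta=g(\cdot-\eta)$ with $0<\eta<1$. Apply Proposition 4.2 to $u-u^\eta$, with
$$a=\tfrac12\beta\theta(u+u^\eta),\qquad f=-\beta(\theta-\theta^\eta)u^\eta u^\eta_x.$$
By (2.6) and (a),
$$|h-h^\eta|_{-d/10}\lesssim|\varphi-\varphi^\eta|_{\sigma-d/10}+\eta|h|_0^2.$$
Square this and integrate against $\eta^{-1-d/5}d\eta$. On $\operatorname{Re}s=\gamma$ we have
$$1+\int_0^1|1-e^{-s\eta}|^2\,\eta^{-1-d/5}\,d\eta\asymp|s|^{d/5}.$$
Hence $|h|_0\lesssim|\varphi|_\sigma+|h|_0^2$, which proves the claim.

Now let $C_1|\varphi|_\sigma<\delta$. By Claim 3, the equation
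$$h=\Lambda_\epsilon^{-1}\big(\varphi-\mathcal N_\epsilon(\beta,h)\big)$$
has no solution with $|h|_0=\delta$. For $\beta=0$ its solution is $\Lambda_\epsilon^{-1}\varphi$, which lies inside this sphere for all $\epsilon$ if $\varphi$ is small. The Leray–Schauder degree therefore gives a solution $h_\epsilon$ for $\beta=1$, with $|h_\epsilon|_0\le C_1|\varphi|_\sigma$. By (b), any weak limit of $h_\epsilon$ as $\epsilon\to0$ is the required control on $[0,T]$.

Finally, let $\varphi\in H_+^\sigma$ be arbitrary. The function $\varphi-\varphi^\eta$ equals $\varphi$ on $[0,\eta]$, and tends to $0$ in $H^\sigma$ as $\eta\to0$. So $\varphi$ is trackable. ∎

### 4.3. Optimality of the exponent

*Proof of Theorem 1.1(3).* Suppose the assertion fails for some $r<\sigma$. Let $\delta>0$ be a small constant. By Lemma 2.3, some $\mathcal T(T,\delta^2)$ with $T\le1$ contains a neighbourhood of $0$ in $H^r_+$.

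If $d=0$ this is impossible, since by (3.6) every output belongs to $H^\sigma(0,T)$. So let $d\ge1$. Implicit constants below do not depend on $T$ or $\delta$, and $k\to\infty$ with $T,\delta$ fixed.

Put $D(s)=\langle E(s),\omega\rangle$. For $s=ik^5$, identity (3.3) gives $|E''(0)|=|E''(L)|$. Also $|A|\asymp|B|\asymp k^{2-m}$ and $|A|-|B|=O(k^{2-m-d})$. The quotient $AE''(L)/(BE''(0))$ has argument $Lk+O(1)$, so it is positive along a sequence $k\to\infty$. Along this sequence, (3.7) and Cauchy's estimates on discs of radius $k^4/2$ give
$$|D|\lesssim k^{-1-m-d},\qquad|\partial_s^nD|\lesssim k^{-1-m-4n},\qquad\|\partial_s^nE\|+k^{-2}\|\partial_s^nE\|_{H^2}\lesssim k^{-4n}.$$

Fix a real nonzero $\theta\in C_c^\infty(0,1)$. Set $\ell=Tk^{d-4}$, $\theta_\ell(t)=\theta(t/\ell)$ and $\beta=\delta k^{-2}\ell^{-1/2}$, so that $\beta\to0$. Define
$$v=\beta\operatorname{Re}\Big(e^{st}\sum_{n=0}^6\frac{\theta_\ell^{(n)}(t)}{n!}\,\partial_s^nE\Big).$$
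Since $(s+P)\partial_s^nE=-n\,\partial_s^{n-1}E$, we have
$$v_t+Pv=g:=\frac{\beta}{6!}\operatorname{Re}\big(e^{st}\theta_\ell^{(7)}\partial_s^6E\big).$$

The $n$th term of $v$ carries a factor $(Tk^d)^{-n}$. Moreover $k^5\ell\ge Tk^2$, so $\|e^{st}\phi(t/\ell)\|_{H^p}\asymp k^{5p}\ell^{1/2}$ for each fixed real $p$ and nonzero $\phi\in C_c^\infty$. Consequently,
$$\|v\|_Y\lesssim\delta,\qquad\|v\|_W\lesssim\beta,\qquad\|g\|_{Z(\omega)}\lesssim\beta T^{-7}k^{6-7d}=o(\beta),$$
$$\|\langle v,\omega\rangle\|_{H^r}\lesssim T^{-1}k^{5(r-\sigma)}\to0.$$

For large $k$ there is therefore a solution $u$ of (1.1) with $\|h\|_{L^2}\le\delta^2$ and with the same output as $v$ on $[0,T]$. Apply Corollary 4.3 to $u-v$, with $a=\frac12 1_{[0,T]}(u+v)$ and $f=-vv_x-g$. By (2.6),
$$\sup_{[0,T]}\|u-v\|\lesssim\delta\beta.$$

Consider the functional $J(y)=\int\theta_\ell e^{-st}\langle y,\bar E\rangle\,dt$. From the definition of $v$,
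$$J(v)=\tfrac12\beta\ell\,\|\theta\|_{L^2}^2\|E\|^2+o(\beta\ell).$$
On the other hand, $|J(u-v)|\lesssim\delta\beta\ell$. By (a) and duality,
$$|J(u)|\lesssim\delta^2\|\theta_\ell e^{-st}\|_{H^{-2/5}}\lesssim\delta^2k^{-2}\ell^{1/2}=\delta\beta\ell.$$
For small $\delta$, these three relations are incompatible. ∎

## 5. Boundary control with unfavourable weights

In this section $\omega$ is unfavourable, so $d\le3$.

### 5.1. Linear result

For large $\tau_0$, let
$$\mathcal R=\{\xi+i\tau:\ \tau>\tau_0,\ \tau^{1/10}<\xi<2\tau\}.$$

**Lemma 5.1.** *There are no $\tau_0,c,K>0$ such that $|G(s)|\ge c|s|^{-K}$ throughout $\mathcal R$.*

*Proof.* Suppose such a bound holds. Since $G$ is bounded in the simply connected region $\mathcal R$, it has a logarithm there, with $\log|G|=O(\log\tau)$. The interior gradient estimate for harmonic functions gives
$$|G'/G|\lesssim\xi^{-1}\log\tau\qquad(2\tau^{1/10}\le\xi\le\tau,\ \ \tau\ge2\tau_0).$$
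Integrate first along $\xi=\tau$ and then horizontally. On the curve $\xi=2\tau^{1/10}$ we obtain
$$\arg G=O(\log^2\tau).\tag{5.1}$$

On this curve $\xi\asymp k^{1/2}$ and $U=E/E''(L)$. With $\zeta=E''(0)/E''(L)$, relations (3.7) and (3.3) give
$$sG=A-B\zeta+O(k^{-7}),\qquad|\zeta|^2=1-2\xi\|U\|^2=1+O(k^{-7/2}).$$
Lemma 3.1 gives $|B|\asymp k^{2-m}$ and $|A/B|\le1-ck^{-3}$ there. Hence $sG=-B\zeta(1+\varrho)$ with $|\varrho|<1$.

The arguments of $s$, $B$ and $1+\varrho$ stay bounded along the curve, while $\arg\zeta=-Lk+O(1)$ by Lemma 3.3. This contradicts (5.1). ∎

### 5.2. Nonlinear result

We first show that a regular output forces the state to be regular.

**Lemma 5.2.** *Let $u$ solve (1.1) with $h\in L^2(0,T)$. If $\langle u,\omega\rangle\in H^N_{\rm loc}(-\infty,T)$ for an integer $N\ge3$, then $u\in C^{N-3}((-\infty,T);H^2)$.*

*Proof.* The function $u(-t,L-x)$ satisfies (2.3) with the same nonlinearity and with the two traces exchanged. Its output is taken with the weight $\check\omega$, which is favourable and has the same $d$. We work with this reflected function, still called $u$, and call its output $\varphi$. Norms of $u$ below are local in time. The notation $\eta^{r-}$ allows any exponent below $r$.

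Consider the property
$$u\in H^r_{\rm loc}L^2\cap H^{r-2/5}_{\rm loc}H^2.\tag{5.2}$$
By (a), it holds for $r=2/5$. Assume it for some $r\in[2/5,N-2]$. We prove it for every exponent below $r+1/10$.

Let $n=\lceil r\rceil$ and $\nabla g=g-g^\eta$. Let $\theta$ be a smooth cutoff supported in a short interval $I$. By the discrete Leibniz formula, $w=\theta\nabla^nu$ is a trajectory with source $f-(aw)_x$, where
$$a=\tfrac12 1_I(u+u^{n\eta}),\qquad f=\theta'\nabla^nu-\frac\theta2\sum_{0<i<n}\binom ni\Big((\nabla^iu)^{(n-i)\eta}\,\nabla^{n-i}u\Big)_x.$$
By Lemma 2.2, (4.4) holds for all small $\eta$ if $I$ is short enough.

The sum is present only if $r>1$. In that case, (5.2) and Sobolev embedding in time give
$$\|\nabla^iu\|_{Y\cap L^\infty L^2}\lesssim\eta^{\min(i,\,r-1/2)-}.$$
The equation and the Leibniz formula give the same bound in $W$. For $0<i<n$,
$$\min(i,r-\tfrac12)+\min(n-i,r-\tfrac12)\ge\min(n,\,r+\tfrac12,\,2r-1)\ge r.$$
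So by (2.6), the sum is $O(\eta^{r-})$ in $Z(\check\omega)$.

The term $\theta'\nabla^nu$ obeys the same bound. Indeed,
$$\|\nabla^nu\|_{L^2L^2}+\|\nabla^n\varphi\|_{H^2}\lesssim\eta^r,$$
and the equation gives
$$\|\nabla^nu\|_{L^\infty H^{-5}}\lesssim\|\nabla^nu\|_{H^1H^{-5}}\lesssim\|\nabla^nu\|_{L^2L^2}+\|\nabla^n(u^2)\|_{L^2L^1}\lesssim\eta^{r-}.$$
Since $d\le3$ and $\sigma\le2$, Proposition 4.2 with $\epsilon=0$ yields
$$\|\theta\nabla^nu\|_{H^{1/10}L^2\cap H^{-3/10}H^2}\lesssim\eta^{r-}.$$

The characterization of local Besov regularity by differences now gives (5.2) for every exponent below $r+1/10$. After finitely many steps we reach $r=N-2$. Sobolev embedding completes the proof. ∎

*Proof of Theorem 1.2.* Suppose that $u$ has output $\varphi=ct_+^N$ on $[0,T]$, with $c\ne0$ and $N\ge50$. Put $n=N-3$. By Lemma 5.2, and because $u=0$ for $t<0$,
$$\|\partial_t^ju(t)\|_{H^2}\lesssim t^{n-j}\qquad(0\le j\le n)$$
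on compact subsets of $[0,T)$.

Let $\theta$ be smooth, equal to $1$ for $t\le T/2$ and to $0$ for $t\ge3T/4$. Then $\theta u$ has control $\theta h$ and source $F=\theta'u-\theta uu_x$. Near $t=0$ only the quadratic term is present, so $\|\partial_t^nF(t)\|\lesssim t^n$. Integrating by parts $n$ times, we find in $\mathcal R$ that
$$\|\hat F(s)\|\lesssim|s|^{-n}\xi^{-n-1}\lesssim|s|^{-N+3-(N-2)/10}=o(|s|^{-N-1}).$$

Identity (3.3), applied to $\widehat{\theta u}-\widehat{\theta h}\,U$, shows that this difference has norm at most $\|\hat F\|/\xi$. Therefore, in $\mathcal R$,
$$G(s)\,\widehat{\theta h}(s)=\widehat{\theta\varphi}(s)+o(|s|^{-N-1})=cN!\,s^{-N-1}(1+o(1)).$$
The function $\widehat{\theta h}$ is bounded there. Hence $|G(s)|\gtrsim|s|^{-N-1}$ in $\mathcal R$ when $\tau_0$ is large, which contradicts Lemma 5.1.

Finally, suppose that the trackable targets are not meagre in $C_+^\infty$. By Lemma 2.3, some $\mathcal T(T,1)$ contains a neighbourhood of $0$, which we may take to involve only finitely many derivatives on a compact set. For $N$ large and $c$ small, this neighbourhood contains the one-sided mollifications of $ct_+^N$. Since $\mathcal T(T,1)$ is closed under convergence in $L^2(0,T)$, it contains $ct_+^N$ itself. We have just shown that this is impossible. ∎
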